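# Parity Decides How Much Symmetric Cross-Talk Iterative Softmax Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative softmax on $N$ units has at most $N+1$ stable equilibria at any temperature. We determine how much cross-talk between the units this bound can survive. Cross-talk is modelled by a symmetric coupling matrix with zero diagonal and is measured by its largest entry in absolute value. For even $N\ge6$ there is no tolerance: suitably chosen, arbitrarily weak cross-talk produces at least $N+\max\{2,2^{\lfloor (N-2)/12\rfloor}\}$ stable equilibria. For odd $N\ge7$ the bound holds at all temperatures up to a threshold equal to $\frac{9}{16}N^{-3}(1+O(1/N))$, and the same exponential count is reached within a factor $1+O(1/N)$ of this threshold. We also show that sufficiently weak cross-talk can break the bound only near the temperature $1/N$, and only through equilibria near the maximum entropy point.

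## 1 Introduction

Self-organizing neural networks for assignment problems keep their weights on a simplex by softmax renormalization. Kwok and Smith (2005) proposed to study this step as an autonomous dynamical system, known as Iterative Softmax (ISM). Tiňo (2007; n.d.) located all its equilibria and determined their stability types. There can be $2^N-1$ equilibria, but at most $N+1$ are stable: one "one-hot" equilibrium for each vertex of the simplex and, at temperatures $T>1/N$, the maximum entropy point.

That analysis uses the exact symmetry of ISM, in which each unit is driven by its own weight only. It is natural to try to extend the bound $N+1$ to units that also receive a small contribution from one another. Continuity does not settle the matter, because at $T=1/N$ exponentially many branches of equilibria meet at the maximum entropy point, and the linearization there is the identity on the simplex.

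The same equations occur elsewhere. Without cross-talk they describe the mean-field Potts model (see Biskup and Chayes, 2003) and the modes of $N$ Gaussian kernels placed at the vertices of a regular simplex (Carreira-Perpiñán and Williams, 2003; Edelsbrunner et al., 2013). For $N=3$ the bound of four is very robust. It survives arbitrary external fields (Külske and Meißner, 2020) and arbitrary positions and weights of the kernels (Okahara and Kobayashi, 2026). For large $N$, Edelsbrunner et al. (2013) obtained about $N^{1.26}$ modes, but from configurations far from the regular simplex. General upper bounds are of order $2^{O(N^2)}$ (Nguyen, 2026).

With cross-talk, ISM is the retrieval map of a modern Hopfield network with correlated patterns (Ramsauer et al., 2020). Schimmenti and Ciarchi (2026) give stability and bifurcation criteria for such networks. To our knowledge, no earlier work decides whether the bound $N+1$ holds in a neighborhood of the symmetric system for general $N$.

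We show that the answer depends on the parity of $N$. Let $\varepsilon_N$ be the infimum of the strengths of symmetric, zero-diagonal cross-talk that give more than $N+1$ stable equilibria at some temperature. We prove that, with an absolute constant $C$,

$$\varepsilon_N=0\quad(N\ge6\text{ even}),\qquad \frac{9}{16(N+C)^3}\le\varepsilon_N\le\frac{9}{16(N-2)^3}\quad(N\ge7\text{ odd}).$$

In both cases our examples have $2^{\Omega(N)}$ stable equilibria. Hence replacing $N+1$ by any larger subexponential bound would leave the asymptotic thresholds unchanged.

Sections 2 and 3 introduce the model and its potential. Section 4 proves the upper bounds on the number of stable equilibria, and section 5 constructs the examples. Sections 6 and 7 discuss and summarize the results.

## 2 Softmax renormalization with cross-talk

Let $N\ge3$, let $S_{N-1}$ be the standard simplex in $\mathbb R^N$, and let $'$ denote the transpose. A *cross-talk matrix* is a real symmetric $N\times N$ matrix $E$ with zero diagonal. Its *strength* is $|E|=\max_{i,j}|E_{ij}|$. At temperature $T>0$ we iterate the map

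$$F_i(\mathbf w)=\frac{\exp\big((w_i+(E\mathbf w)_i)/T\big)}{\sum_k\exp\big((w_k+(E\mathbf w)_k)/T\big)},\qquad i=1,\dots,N,\tag{1}$$

on $S_{N-1}$. For $E=0$ this is ISM.

An equilibrium is *stable* if its Jacobian has spectral radius less than 1, and *weakly stable* if the spectral radius is at most 1. Our upper bounds count all weakly stable equilibria, and our examples consist of stable ones. An equilibrium is *one-hot* if $w_i>1/2$ for some $i$, and *diffuse* otherwise. The *tolerance* of ISM is

$$\varepsilon_N=\inf\{|E| : \text{(1) has more than } N+1 \text{ stable equilibria for some } T>0\}.$$

## 3 The potential of iterative softmax

Put $\beta=1/T$ and $\mathbf x=\beta\mathbf w$, so that $\sum_i x_i=\beta$. We refer to equilibria by these scaled coordinates. Let $H_N=\{\mathbf u\in\mathbb R^N:\sum_iu_i=0\}$ and define

$$\Phi_E(\mathbf x)=\sum_i\Big(\frac{x_i^2}{2}-x_i\ln x_i\Big)+\frac12\mathbf x'E\mathbf x,\qquad g(x)=x-1-\ln x.$$

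The gradient of $\Phi_E$ has entries $g(x_i)+(E\mathbf x)_i$. The negative of its Hessian is the quadratic form

$$A_{\mathbf x}(\mathbf u)=\sum_i\Big(\frac1{x_i}-1\Big)u_i^2-\mathbf u'E\mathbf u .$$

The following description is standard (see, e.g., Schimmenti and Ciarchi, 2026).

**Lemma 3.1** *Let $N|E|<1$. A positive vector $\mathbf x$ with $\sum_i x_i=\beta$ is an equilibrium if and only if*

$$g(x_i)+(E\mathbf x)_i\ \text{ does not depend on } i,\tag{2}$$

*that is, if and only if it is a critical point of $\Phi_E$ on this hyperplane. It is stable (weakly stable) if and only if $A_{\mathbf x}$ is positive definite (semidefinite) on $H_N$.*

Proof: Taking logarithms in $\mathbf w=\mathbf F(\mathbf w)$ gives (2). The Jacobian at an equilibrium is $J=(\operatorname{diag}\mathbf x-\mathbf x\mathbf x'/\beta)(I+E)$, and its range lies in $H_N$. For $\mathbf u,\mathbf v\in H_N$ we have $\sum_i v_i(J\mathbf u)_i/x_i=\mathbf v'(I+E)\mathbf u$. So $J$ is self-adjoint on $H_N$ for the inner product $\sum_i u_iv_i/x_i$, with Rayleigh quotient $\mathbf u'(I+E)\mathbf u/\sum_i(u_i^2/x_i)$. This quotient is positive, and comparing it with 1 gives the claim. *Q.E.D.*

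The function $g$ is convex with minimum $g(1)=0$. Its power series gives, for $0\le t<1$,

$$g(1+t)\le \frac{t^2}2\le g(1-t),\qquad g(1-t)-g(1+t)\ge\frac23t^3.\tag{3}$$

## 4 Equilibria under weak cross-talk

### 4.1 Notation and auxiliary lemmas

Throughout this section,

$$|E|\le\varepsilon,\qquad \theta=\sqrt{N\varepsilon},\qquad 0<\theta\le\theta_0,$$

where $\theta_0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are also absolute. In particular they do not depend on $N$ or $T$. By (2), every equilibrium satisfies

$$|g(x_i)-g(x_j)|\le2\varepsilon\beta.\tag{4}$$

Our main tool compares two equilibria $\mathbf x\ne\mathbf y$ of the same system. Write $\mathbf d=\mathbf x-\mathbf y\in H_N$. Let $\ell_i$ be the mean of $1/t$ over the interval between $x_i$ and $y_i$, with $\ell_i=1/x_i$ if they coincide. Put $s_i=\ell_i-1$.

**Lemma 4.1** *Let $\mathbf x\neq\mathbf y$ be weakly stable equilibria. Then for some $\mu\in\mathbb R$, all $i$ and all $\mathbf u\in H_N$,*

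$$s_id_i=(E\mathbf d)_i+\mu,\tag{5}$$

$$\sum_i\frac{d_i^3}{x_i^2}\le0\le\sum_i\frac{d_i^3}{y_i^2},\tag{6}$$

$$\Big(\sum_i\frac{d_i^2u_i}{x_iy_i}\Big)^2\le\big(A_{\mathbf x}(\mathbf u)+A_{\mathbf y}(\mathbf u)\big)\sum_i\frac{d_i^4}{3\min(x_i,y_i)^3}.\tag{7}$$

Proof: Since $g(x_i)-g(y_i)=-s_id_i$, subtracting the two instances of (2) gives (5). Consequently the bilinear form of $A_{\mathbf x}$ satisfies

$$A_{\mathbf x}(\mathbf d,\mathbf u)=\sum_i(1/x_i-\ell_i)d_iu_i\qquad(\mathbf u\in H_N),$$

and likewise for $\mathbf y$.

The graph of $1/t$ lies above its tangent at $x_i$, so $\ell_i\ge1/x_i+d_i/(2x_i^2)$. Thus $0\le A_{\mathbf x}(\mathbf d)\le-\frac12\sum_i d_i^3/x_i^2$. Exchanging $\mathbf x$ and $\mathbf y$ completes (6).

Let $D=\sum_id_i^2(1/x_i+1/y_i-2\ell_i)$. For every real $\lambda$,

$$0\le A_{\mathbf x}(\mathbf d+\lambda\mathbf u)+A_{\mathbf y}(\mathbf d-\lambda\mathbf u)=D-2\lambda\sum_i\frac{d_i^2u_i}{x_iy_i}+\lambda^2\big(A_{\mathbf x}(\mathbf u)+A_{\mathbf y}(\mathbf u)\big).$$

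So the discriminant is nonpositive. The error formula of the trapezoidal rule gives $1/x_i+1/y_i-2\ell_i\le d_i^2/(3\min(x_i,y_i)^3)$, and (7) follows. *Q.E.D.*

**Lemma 4.2** *Let $\mathbf x$ be a weakly stable equilibrium whose largest coordinate is $x_1=a$.*

1. *If $\mathbf x$ is one-hot, then $x_j<4/5$ for all $j\ge2$.*
2. *If $\mathbf x$ is diffuse, then $a\le1+O(\theta/N)$.*

Proof: 1. From $A_{\mathbf x}(\mathbf e_1-\mathbf e_j)\ge0$ we get $2/x_j\ge1/a+1/x_j\ge2-2\varepsilon$. Hence $x_j\le1/(1-\varepsilon)$ for $j\ge2$.

We have $\beta<2a$. If $a\ge3/2$, then $g(a)\ge a/16$, and (4) gives $g(x_j)\ge a(1/16-4\varepsilon)$. If $a<3/2$, the smallest coordinate is below $a/(N-1)<3/4$, and (4) gives $g(x_j)\ge g(3/4)-6\varepsilon$. In both cases $g(x_j)\ge1/30$ when $\theta_0$ is small. But $g<1/30$ on $[4/5,1/(1-\varepsilon)]$, so $x_j<4/5$.

2. We may assume $a>1$. Put $n=N-1$, $R=\beta-a\ge a$ and $t=\max(0,1-R/n)$. Evaluate $A_{\mathbf x}$ at $(1,-x_2/R,\dots,-x_N/R)'$ and use $\sum_{j\ge2}x_j^2\ge R^2/n$. This gives

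$$1+\frac1n\le\frac1a+\frac1R+4\varepsilon .$$

Since $R\ge a$ and $4\varepsilon\le1/n$, we obtain $a\le2$ and $\beta\le2N$. Multiplying by $a$ now yields

$$a-1\le\frac aR\,t+8\varepsilon.\tag{8}$$

By convexity and (4), $g(1-t)\le g(R/n)\le g(a)+4\theta^2$. On $[1,\infty)$ the slope of $g$ lies in $[0,1]$, so (8) implies

$$g(1-t)\le g(1+at/R)+7\theta^2.\tag{9}$$

Using $a/R\le1$ and (3), we first find $t=O(\theta^{2/3})$. Since $a\le1+t+8\varepsilon$ and $R\ge n(1-t)$, it follows that $a/R\le3/(2n)\le3/4$. Now (9) and (3) give $t^2/2\le9t^2/32+7\theta^2$, so $t=O(\theta)$. Substituting into (8) proves the claim. *Q.E.D.*

**Lemma 4.3** *Let $\mathbf x\ne\mathbf y$ be diffuse weakly stable equilibria. Put $\mathbf v=\mathbf d/\|\mathbf d\|_\infty$ and $\eta=\theta/N+\theta^2$. Then for every $i$,*

$$|v_i|\,|x_i-1|=O(\eta),\qquad |x_i-1|=O(\theta),\qquad \frac1{x_i}-1\le2\theta+O(\eta).\tag{10}$$

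*The same estimates hold for $y_i$.*

Proof: By lemma 4.2, all $x_i,y_i\le1+O(\theta/N)$, so $s_i\ge-O(\theta/N)$. By (5), all the numbers $s_iv_i$ lie within $\theta^2$ of one constant. The vector $\mathbf v$ has entries of both signs. A positive entry bounds this constant from below by $-O(\eta)$, and a negative entry bounds it from above by $O(\eta)$. Hence $|s_iv_i|=O(\eta)$ for all $i$.

Convexity gives $\ell_i\ge2/(x_i+y_i)$, so $(x_i+y_i)/2\ge1/(1+s_i)\ge1-s_i$. Together with the upper bounds on $x_i$ and $y_i$, this shows $|x_i-1|=O(|s_i|+\theta/N)$. The first estimate follows.

Choose $k$ with $|v_k|=1$. Then $g(x_k)=O(\eta^2)$. Since $\beta\le N+O(\theta)$, (4) gives $g(x_i)\le2\theta^2+O(\eta^2)$. By (3), $1-x_i\le2\theta+O(\eta)$, which implies the other two estimates. *Q.E.D.*

### 4.2 The number of stable equilibria

**Theorem 4.4** *Let $N\ge3$, $T>0$ and $|E|\le\theta^2/N$, where $0<\theta\le\theta_0$.*

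1. *For each $i$, at most one weakly stable equilibrium has $w_i>1/2$.*
2. *If there is more than one diffuse weakly stable equilibrium, then $|NT-1|=O(\theta)$, and each of them satisfies $\max_i|Nw_i-1|=O(\theta)$.*

Proof: Part 2 follows from $x_i=1+O(\theta)$ in lemma 4.3.

For part 1, suppose that $\mathbf x\ne\mathbf y$ are weakly stable and $x_1,y_1>\beta/2$. By lemma 4.2, $s_j\ge1/4$ for $j\ge2$. Also $|(E\mathbf d)_j|\le\varepsilon\|\mathbf d\|_1$.

If $|\mu|\le\varepsilon\|\mathbf d\|_1$, then (5) gives $|d_j|\le8\varepsilon\|\mathbf d\|_1$ for $j\ge2$. Hence $\|\mathbf d\|_1\le2\sum_{j\ge2}|d_j|\le16\theta^2\|\mathbf d\|_1$, which is impossible.

Otherwise all $d_j$ with $j\ge2$ have the sign of $\mu$. After exchanging $\mathbf x$ and $\mathbf y$ if necessary, they are positive. Their sum is $|d_1|$, so Hölder's inequality gives

$$\sum_i\frac{d_i^3}{x_i^2}\ge|d_1|^3\Big(\frac1{(\beta-x_1)^2}-\frac1{x_1^2}\Big)>0.$$

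This contradicts (6). *Q.E.D.*

Parity enters in the next theorem. Inequality (7) forces all entries of $\mathbf d$ to have nearly the same absolute value, while their sum is zero.

**Theorem 4.5** *There is an absolute constant $C$ such that, if $N\ge3$ is odd and $|E|\le9/(16(N+C)^3)$, then (1) has at most $N+1$ weakly stable equilibria at every temperature.*

Proof: Let $K$ be a large absolute constant. Put $C=3K/4$, $\theta=(4N/3+K)^{-1}$ and $\varepsilon=\theta^2/N$. Then $|E|\le\varepsilon$, $\theta\le1/K$ and $N\theta\le3/4$. In particular $\eta\le2\theta/N$. None of the implied constants below depends on $K$.

By theorem 4.4, it suffices to rule out two diffuse weakly stable equilibria $\mathbf x\ne\mathbf y$. Take $\mathbf v$ as in lemma 4.3, choose $k$ with $|v_k|=1$, and put $\rho_i=v_i^2/(x_iy_i)$. Dividing (7) by $\|\mathbf d\|_\infty^4$ gives

$$(\boldsymbol\rho'\mathbf u)^2\le\frac N3\,(1+O(\theta))\big(A_{\mathbf x}(\mathbf u)+A_{\mathbf y}(\mathbf u)\big),\qquad\mathbf u\in H_N.\tag{11}$$

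*No entry of $\mathbf v$ is very small.* Take $\mathbf u=\mathbf e_k-\mathbf e_j$ with $j\ne k$. By (10),

$$A_{\mathbf x}(\mathbf u)+A_{\mathbf y}(\mathbf u)\le4\theta+O(\theta/N),\qquad \boldsymbol\rho'\mathbf u=1-v_j^2+O(\theta).$$

Therefore

$$1-2v_j^2\le(1-v_j^2)^2\le\frac43N\theta+O(\theta)=1-K\theta+O(\theta).$$

For large $K$ we obtain $v_j^2\ge\theta$ for all $j$. The first estimate in (10) now gives

$$x_j,\ y_j=1+O(\sqrt\theta/N)\quad\text{for all }j.\tag{12}$$

*The entries have nearly equal size.* By (12) and $N|E|\le\theta^2\le\theta/N$, we have $A_{\mathbf x}(\mathbf u)+A_{\mathbf y}(\mathbf u)=O(\sqrt\theta/N)\|\mathbf u\|_2^2$. Let $\bar\rho$ be the mean of the $\rho_j$, and apply (11) with $u_j=\rho_j-\bar\rho$. Since $\boldsymbol\rho'\mathbf u=\|\mathbf u\|_2^2$, we get $\|\mathbf u\|_2^2=O(\sqrt\theta)$. By (12),

$$\sum_j(v_j^2-\bar\rho)^2=O(\sqrt\theta).$$

The term $j=k$ shows that $\bar\rho\ge1/2$ for large $K$. Moreover, (6) and (12) give $\sum_jv_j^3=O(\sqrt\theta)$.

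*Counting signs.* The nonzero numbers $z_j=v_j/\sqrt{\bar\rho}$ satisfy

$$\sum_j z_j=0,\qquad\sum_j z_j^3=O(\sqrt\theta),\qquad\sum_j(z_j^2-1)^2=O(\sqrt\theta).$$

For every $z\ne0$,

$$\Big|\operatorname{sign}z-\frac{3z-z^3}2\Big|=\frac{(|z|-1)^2(|z|+2)}2\le(z^2-1)^2.$$

Hence $|\sum_j\operatorname{sign}z_j|=O(\sqrt\theta)$, which is less than 1 for large $K$. This is impossible for an odd number of signs. *Q.E.D.*

For either parity, an exponential bound holds near $E=0$.

**Theorem 4.6** *For each $N\ge3$ there is $\varepsilon>0$ such that, if $|E|\le\varepsilon$, then (1) has at most $N+2^N$ weakly stable equilibria at every temperature.*

Proof: By theorem 4.4, it suffices to bound by $2^N$ the number of solutions near $\mathbf x=\mathbf 1$ of (2) and $\sum_i x_i=\beta$, for $(E,\beta)$ near $(0,N)$.

We use two standard properties of the multiplicity of an isolated zero of $N$ holomorphic equations in $N$ variables (see Arnold et al., 1985, for background). It bounds the number of nearby zeros of every sufficiently small perturbation. It is also additive when one of the equations is factored.

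Change variables by $x_i=h(y_i)$, where $h(y)=1+y+y^2/3+\cdots$ is the local holomorphic solution of $g(h(y))=y^2/2$. At $(E,\beta)=(0,N)$ the system becomes

$$(y_i-y_N)(y_i+y_N)=0\quad(i<N),\qquad\sum_i(h(y_i)-1)=0.$$

The first $N-1$ equations define $2^{N-1}$ lines $y_i=\sigma_iy$, with $\sigma_i=\pm1$ and $\sigma_N=1$. On such a line the last equation reads $y\sum_i\sigma_i+Ny^2/3+\cdots=0$, which vanishes to order one or two. So the zero is isolated and has multiplicity at most $2^N$. *Q.E.D.*

## 5 Creation of stable equilibria by cross-talk

In this section $N$ is fixed, and implied constants may depend on it. A local maximum is *nondegenerate* if its Hessian is negative definite. We repeatedly use the fact that finitely many nondegenerate maxima persist under perturbations that are small in $C^2$ near those points.

### 5.1 Illustrative example

Let $N\ge4$ be even, let $T=1/N$, and let $\boldsymbol\sigma\in H_N$ have entries $\pm1$. For small $\tau>0$ put

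$$\lambda=\frac{\operatorname{artanh}\tau}{\tau}-1,\qquad\nu=\frac{\tau+\lambda}{N-1},\qquad E_{ij}=\tau+\nu\sigma_i\sigma_j\quad(i\ne j).$$

Then $E\mathbf 1$ is a multiple of $\mathbf 1$ and $E\boldsymbol\sigma=\lambda\boldsymbol\sigma$. Since $g(1+\tau)-g(1-\tau)=-2\tau\lambda$, both points $\mathbf x=\mathbf 1\pm\tau\boldsymbol\sigma$ satisfy (2).

The form $A_{\mathbf x}$ splits over the line through $\boldsymbol\sigma$ and the two spaces of zero-sum vectors supported on a single sign class. Its values on unit vectors in these spaces are

$$\frac1{1-\tau^2}-1-\lambda\qquad\text{and}\qquad\frac1{1\pm\tau}-1+\tau+\nu.$$

All are positive. Thus arbitrarily weak cross-talk gives two diffuse stable equilibria.

The reason is that the cubic part of $\Phi_0$ vanishes along $\boldsymbol\sigma$, which exposes a negative quartic term. We next show that one such direction is enough to support exponentially many maxima.

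### 5.2 A model polynomial

The local maxima of a cubic polynomial form a convex set (Ahmadi and Zhang, 2022), so at most one is nondegenerate. A single fourth power changes this completely. We use the familiar device of repeated squaring, carried out on the unit circle so that all unwanted quartic terms can be cancelled.

**Lemma 5.1** *For each $n\ge0$ there is a polynomial on $\mathbb R^{2n+4}$ of the form*

$$G(X)=-3t^4+\sum_{\nu=1}^{3n+3}U_\nu(X)^2V_\nu(X)+Q(X)\tag{13}$$

*with at least $2^{n+1}$ nondegenerate local maxima. Here $t$ is the first coordinate of $X$, the $U_\nu,V_\nu$ are real linear forms, and $\deg Q\le2$.*

Proof: Write $X=(t,y,z_0,\dots,z_n)\in\mathbb R^2\times\mathbb C^{n+1}$ and put

$$f=y-t^2,\qquad r_k=|z_k|^2-1,$$

$$h_0=(1-\mathrm it)z_0-(1+\mathrm it),\qquad h_k=z_k-z_{k-1}^2\quad(k\ge1).$$

Define

$$G=-3f^2-|h_0|^2-fr_0+\sum_{k=1}^n64^{-k}\big(r_{k-1}^2-|h_k|^2\big)-(\operatorname{Re}z_n)^2.\tag{14}$$

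The terms $t^2|z_0|^2$ cancel, and so do the terms $|z_{k-1}|^4$. The only remaining quartic term is $-3t^4$. With $z_0=p+\mathrm iq$, the cubic part is

$$t^2(6y-2p)-p^2y-q^2y+2\sum_{k=1}^n64^{-k}\operatorname{Re}(z_{k-1}^2\bar z_k).$$

For $\omega=e^{2\pi\mathrm i/3}$ we have $\operatorname{Re}(z^2w)=\frac43\sum_{j=0}^2(\operatorname{Re}\omega^jz)^2\operatorname{Re}(\omega^jw)$. So $G$ has the form (13).

Take any of the $2^{n+1}$ solutions of $z_0^{2^{n+1}}=-1$. It lies on the unit circle and differs from $-1$, so $z_0=(1+\mathrm it)/(1-\mathrm it)$ for a real $t$. Put $y=t^2$ and $z_k=z_0^{2^k}$, so that $z_n=\pm\mathrm i$. At this point $f$, all $h_k$, all $r_k$ and $\operatorname{Re}z_n$ vanish. It is therefore a critical point of $G$. Half the Hessian in a direction $\dot X$ is obtained from (14) by replacing each of these functions by its directional derivative, denoted by a dot.

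At this point,

$$\dot z_0=\frac{2\mathrm iz_0\dot t}{1+t^2}+\frac{\dot h_0}{1-\mathrm it},\qquad\bar z_k\dot z_k=2\bar z_{k-1}\dot z_{k-1}+\bar z_k\dot h_k.\tag{15}$$

Since $\dot r_k=2\operatorname{Re}(\bar z_k\dot z_k)$, we obtain $|\dot r_0|\le2|\dot h_0|$ and $|\dot r_k|\le2|\dot r_{k-1}|+2|\dot h_k|$. Let

$$B^2=\sum_{k=0}^n64^{-k}|\dot h_k|^2,\qquad R^2=\sum_{k=0}^n64^{-k}\dot r_k^2\qquad(B,R\ge0).$$

The triangle inequality gives $R\le R/4+2B$, so $R^2/64\le B^2/9$. Also $|\dot f\dot r_0|\le2\dot f^2+B^2/2$. Hence half the Hessian is at most

$$-\dot f^2-\frac7{18}B^2-(\operatorname{Re}\dot z_n)^2.$$

If this vanishes, then all $\dot h_k=0$, and (15) gives $|\operatorname{Re}\dot z_n|=2^{n+1}|\dot t|/(1+t^2)$. Thus $\dot t=0$. Then (15) and $\dot f=0$ give $\dot X=0$. The Hessian is negative definite. *Q.E.D.*

Cross-talk changes only the linear and quadratic terms of the potential. We must therefore obtain the cubic part of (13) from a fixed sum of cubes. For this we use the classical representation of $U^2V$ as a limit of sums of two cubes.

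**Lemma 5.2** *Let $m\ge3$ and $c_3,c_4>0$. There is a polynomial $P$ of degree at most two such that*

$$\Psi(t,\mathbf u)=-c_4t^4+c_3\sum_{i=1}^mu_i^3+P(t,\mathbf u)$$

*has at least $\max\{2,2^{\lfloor(m-1)/6\rfloor}\}$ nondegenerate local maxima on $\mathbb R\times H_m$.*

Proof: After rescaling $t$ and $\mathbf u$, we may assume $c_4=3$ and $c_3=1$. The choice $P=t^2-\|\mathbf u\|^2$ gives two maxima.

For $m\ge7$, apply lemma 5.1 with $n=\lfloor(m-7)/6\rfloor$. For $\lambda>0$ define the linear forms

$$L_{2\nu-1}=\frac{U_\nu}\lambda+\frac{\lambda^2V_\nu}3,\qquad L_{2\nu}=-\frac{U_\nu}\lambda,\qquad L_{6n+7}=-\frac{\lambda^2}3\sum_\nu V_\nu,$$

and let $L_i=0$ for $6n+7<i\le m$. Then $\sum_i L_i=0$ and $\sum_iL_i^3=\sum_\nu U_\nu^2V_\nu+O(\lambda^3)$. Fix $\lambda$ so small that

$$\widetilde G(X)=-3t^4+\sum_iL_i(X)^3+Q(X)$$

has at least $2^{n+1}$ nondegenerate maxima. Since $2n+4\le m-1$, a further small perturbation makes the linear map $L:\mathbb R^{2n+4}\to H_m$ injective and preserves these maxima.

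Every point of $\mathbb R\times H_m$ can now be written uniquely as $(X_1,L(X))+Y$, with $Y$ in a fixed complementary subspace. Put $P=Q(X)-\Lambda^2\|Y\|^2$. In the coordinates $X$ and $Z=\Lambda Y$, the polynomial $\Psi$ converges to $\widetilde G(X)-\|Z\|^2$ as $\Lambda\to\infty$. Any sufficiently large $\Lambda$ works. *Q.E.D.*

### 5.3 Equilibria near the maximum entropy point

For odd $N$ we first disfavor one unit slightly, so that an even number of units remain critical. A related effect appears for $N=3$ in Külske and Meißner (2020), where disfavoring one state makes the other two behave like an Ising model.

**Lemma 5.3** *Let $N\ge7$ be odd. Put $M=N-1$, $\varepsilon^\circ=9/(16(N-2)^3)$ and $\gamma=1/(1-\varepsilon^\circ)$. There are a cross-talk matrix $E^\circ$ of strength $\varepsilon^\circ$ and a number $\xi\in(0,1)$ such that $\mathbf x^\circ=(\gamma,\dots,\gamma,\xi)'$ is an equilibrium at $\beta=M\gamma+\xi$, and*

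$$A_{\mathbf x^\circ}(\mathbf u)=su_N^2\ \text{ on }H_N,\qquad\text{where } s>\frac3{2M}.$$

Proof: Let $E^\circ_{ij}=\varepsilon^\circ$ for distinct $i,j\le M$, and $E^\circ_{iN}=E^\circ_{Ni}=-\varepsilon^\circ$ for $i\le M$. Condition (2) becomes

$$g(\xi)=g(\gamma)+\varepsilon^\circ\big((2M-1)\gamma-\xi\big).$$

It has a solution in $(0,1)$ by the intermediate value theorem. Put $\kappa=1/\xi-1$. Then

$$\frac{\kappa^2}2\ge\ln(1+\kappa)-\frac\kappa{1+\kappa}=g(\xi)\ge2(M-1)\varepsilon^\circ,$$

so $\kappa\ge3/(2(M-1))$.

Using $\sum_{i\le M}u_i=-u_N$ and $1/\gamma-1=-\varepsilon^\circ$, we find $A_{\mathbf x^\circ}(\mathbf u)=(\kappa-3\varepsilon^\circ)u_N^2$. Finally, $9M<8(M-1)^2$ gives $3\varepsilon^\circ<3/(2M(M-1))$. Hence $s=\kappa-3\varepsilon^\circ>3/(2M)$. *Q.E.D.*

**Theorem 5.4** *Let $N\ge6$. Put $\varepsilon^\circ=0$ if $N$ is even, and $\varepsilon^\circ=9/(16(N-2)^3)$ if $N$ is odd. For every $\varepsilon>\varepsilon^\circ$ there are a cross-talk matrix with $|E|\le\varepsilon$ and a temperature at which (1) has at least*

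$$N+\max\{2,\,2^{\lfloor(N-2)/12\rfloor}\}$$

*stable equilibria. For even $N$ one can take $T=1/N$.*

Proof: Let $m=\lfloor N/2\rfloor$ and $M=2m$. For odd $N$, take $E^\circ,\mathbf x^\circ,\gamma,\beta$ from lemma 5.3. For even $N$, take $E^\circ=0$, $\mathbf x^\circ=\mathbf 1$, $\gamma=1$ and $\beta=N$. In the even case, omit the coordinate $\zeta$ and all terms involving $\zeta$, $\chi$ or $s$ below.

*Step 1: rescaling the potential.* Write $\mathbf x=\mathbf x^\circ+\mathbf v$ with $\mathbf v\in H_N$. Taylor's formula gives

$$\Phi_{E^\circ}(\mathbf x)-\Phi_{E^\circ}(\mathbf x^\circ)=-\frac s2v_N^2+\sum_i\frac{v_i^3}{6(x_i^\circ)^2}-\sum_i\frac{v_i^4}{12(x^\circ_i)^3}+O(\|\mathbf v\|^5).$$

Group the first $M$ units into pairs $\{i,m+i\}$. Introduce linear coordinates $\tau,\zeta\in\mathbb R$ and $\mathbf a,\mathbf b\in H_m$ on $H_N$ by

$$v_i=b_i-\frac\zeta M+(\tau+a_i),\qquad v_{m+i}=b_i-\frac\zeta M-(\tau+a_i)\qquad(i\le m),$$

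with $v_N=\zeta$ in the odd case. For small $\delta>0$, rescale them as

$$\tau=\delta^6t,\qquad\mathbf b=\delta^8\mathbf u,\qquad\mathbf a=\delta^{11}\boldsymbol\alpha,\qquad\zeta=\delta^{12}\chi.$$

Since $\sum_ib_i=0$,

$$\sum_{i\le M}v_i^3=2\sum_{i\le m}\Big(b_i-\frac\zeta M\Big)^3+6\sum_{i\le m}\Big(b_i-\frac\zeta M\Big)(\tau+a_i)^2=\delta^{24}\Big(2\sum_iu_i^3-3\chi t^2\Big)+O(\delta^{25}).$$

Also $\sum_{i\le M}v_i^4=\delta^{24}Mt^4+O(\delta^{25})$. Completing the square in $\chi$, we see that $\delta^{-24}(\Phi_{E^\circ}(\mathbf x)-\Phi_{E^\circ}(\mathbf x^\circ))$ converges to

$$-c_4t^4+c_3\sum_iu_i^3-\frac s2\Big(\chi+\frac{t^2}{2s\gamma^2}\Big)^2,\qquad c_3=\frac1{3\gamma^2},\quad c_4=\frac M{12\gamma^3}-\frac1{8s\gamma^4}.$$

The rescaled function is jointly analytic in $\delta$ and the new variables, so the convergence holds in $C^2$ on compact sets. For even $N$, $c_4=N/12$. For odd $N$, $c_4>0$ because $s>3/(2M)$ and $\gamma>1$. Let $P$ and $\Psi$ be given by lemma 5.2 for these constants.

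*Step 2: choosing the cross-talk.* On the hyperplane $\sum_ix_i=\beta$, every polynomial of degree at most two can be homogenized to $\frac12\mathbf x'W\mathbf x$, with $W$ symmetric and depending linearly on the polynomial. The diagonal of $W$ is zero exactly when the polynomial vanishes at all vertices $\beta\mathbf e_k$.

Start with the polynomial

$$\Pi_\delta=\delta^{24}P(\delta^{-6}\tau,\delta^{-8}\mathbf b)-\delta^2\|\mathbf a\|^2.$$

In the unscaled variables, its first term has coefficients $O(\delta^8)$. The function $\|\mathbf a\|^2$ equals $\beta^2(1-1/m)/4$ at each of the first $M$ vertices. We now equalize the vertex values of $\Pi_\delta$ without affecting its rescaled limit.

Given $k\le M$, let $i$ index the pair containing $k$. Let $j$ index a second pair, and let $l$ be a unit in a third pair. This is possible since $m\ge3$. The product

$$R_k=(a_i-a_j)(v_k-v_l)=\tfrac12(x_i-x_{m+i}-x_j+x_{m+j})(x_k-x_l)$$

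is nonzero at the vertex $\beta\mathbf e_k$ and vanishes at every other vertex. Adding multiples of the $R_k$ with coefficients $O(\delta^8)$ therefore makes the values at the first $M$ vertices equal. In the rescaled variables, these additions are $O(\delta^{8+11+6})=O(\delta^{25})$.

For odd $N$, the value at the last vertex differs from the others by $O(\delta^2)$. The function $\zeta^2$ equals $\xi^2$ at the first $M$ vertices and $(M\gamma)^2\ne\xi^2$ at the last one. Adding a multiple of $\zeta^2$ with coefficient $O(\delta^2)$ removes the difference. In the rescaled variables, this addition is $O(\delta^{26})$.

Subtract the common vertex value. The result is $\frac12\mathbf x'E_\delta\mathbf x$ for a cross-talk matrix with $|E_\delta|=O(\delta^2)$. Put $E=E^\circ+E_\delta$, so that $|E|\le\varepsilon$ for small $\delta$. Up to an additive constant, $\delta^{-24}\Phi_E$ converges in $C^2$ on compact sets to

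$$\Psi(t,\mathbf u)-\|\boldsymbol\alpha\|^2-\frac s2\Big(\chi+\frac{t^2}{2s\gamma^2}\Big)^2.$$

Each nondegenerate maximum of $\Psi$ gives one of this limit, and hence one of $\Phi_E$ for small $\delta$. By lemma 3.1, these are stable equilibria. They tend to $\mathbf x^\circ$, so they are diffuse. Their number is at least $\max\{2,2^{\lfloor(m-1)/6\rfloor}\}$, and $\lfloor(m-1)/6\rfloor=\lfloor(N-2)/12\rfloor$.

*Step 3: the one-hot equilibria.* We have $\beta\ge\max(6,N-1)$, and $N|E|\le1/30$ for small $\delta$. On the convex set $\{\mathbf w\in S_{N-1}:w_i\ge0.9\}$, the $i$-th entry of $(I+E)\mathbf w$ exceeds every other entry by at least $0.8-2|E|>0.78$. Hence

$$1-F_i\le\beta e^{-0.78\beta}<0.1,$$

and the set is invariant. The matrix $\operatorname{diag}\mathbf F-\mathbf F\mathbf F'$ is positive semidefinite with trace at most $2(1-F_i)$. So on this set the Jacobian has norm at most

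$$\tfrac{31}{30}\cdot2\beta^2e^{-0.78\beta}<0.7.$$

The contraction principle gives a stable one-hot equilibrium for each of the $N$ indices $i$. *Q.E.D.*

The next theorem collects the results.

**Theorem 5.5** *For even $N\ge6$ the tolerance is $\varepsilon_N=0$. Moreover, for all sufficiently small $\varepsilon>0$, depending on $N$, the largest number of stable equilibria over $|E|\le\varepsilon$ and $T>0$ lies between $N+\max\{2,2^{\lfloor(N-2)/12\rfloor}\}$ and $N+2^N$.*

*For odd $N\ge7$, with an absolute constant $C$,*

$$\frac9{16(N+C)^3}\le\varepsilon_N\le\frac9{16(N-2)^3}.$$

Proof: Combine theorems 4.5, 4.6 and 5.4. *Q.E.D.*

## 6 Discussion

The results separate the classification of Tiňo (n.d.) into a robust part and a fragile part. The statement that each vertex has at most one stable one-hot equilibrium survives cross-talk of strength $\theta_0^2/N$, at all temperatures. The statement that there is at most one further stable equilibrium survives no cross-talk for even $N\ge6$, and only cross-talk of order $N^{-3}$ for odd $N\ge7$. The failure occurs near $T=1/N$, which is the temperature at which the maximum entropy point loses stability during annealing.

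The constant $9/16$ has a simple origin. To leading order, cross-talk of strength $\varepsilon$ can give one unit a stiffness $1/x_j-1$ of at most $2\sqrt{N\varepsilon}$ while the others remain critical. The remaining units can split stably into two halves once this stiffness exceeds $3/(2N)$. Equating the two quantities gives $\varepsilon=9/(16N^3)$. Theorem 4.5 shows that no other arrangement of the cross-talk does asymptotically better.

The theorems also have a geometric reading. When $N|E|<1$, write $I+E=\Xi'\Xi$, where the square matrix $\Xi$ has unit columns $\boldsymbol\xi_i$. Then $|E|$ is the largest absolute inner product between distinct columns. The substitution $\mathbf q=\Xi\mathbf w$ turns (1) into the modern Hopfield update $\mathbf q\mapsto\Xi\operatorname{softmax}(\Xi'\mathbf q/T)$. This map equals $\mathbf q+T\nabla\ln p(\mathbf q)$ for

$$p(\mathbf q)=\sum_i\exp\big(-\|\mathbf q-\boldsymbol\xi_i\|^2/(2T)\big),$$

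and its Jacobian is positive semidefinite. Its stable equilibria are therefore the nondegenerate modes of $p$. For even $N$, an arbitrarily small displacement of the regular simplex studied by Edelsbrunner et al. (2013) can thus create $2^{\Omega(N)}$ modes, with the weights kept equal. For odd $N$, sufficiently small displacements on the unit sphere leave at most $N+1$ modes at every bandwidth.

These are worst-case results about the autonomous renormalization map. The equilibria we construct are closely spaced and weakly attracting, and we make no claim that they occur for random cross-talk or persist under Hebbian driving. Symmetry of $E$ is used throughout. We have not determined the best exponent in the count $2^{\Theta(N)}$ for even $N$, which our bounds place between $1/12$ and $1$.

## 7 Conclusion

We have determined how far the bound of $N+1$ stable equilibria of ISM extends to symmetric cross-talk. For even $N\ge6$ it holds in no neighborhood of the original system. For odd $N\ge7$ it holds up to strength $\frac9{16}N^{-3}(1+O(1/N))$. Exponentially many stable equilibria appear at arbitrarily small strength in the even case, and within a factor $1+O(1/N)$ of the threshold in the odd case.

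## References

A.A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397, 2022. arXiv:2008.06148.

V.I. Arnold, S.M. Gusein-Zade, and A.N. Varchenko. *Singularities of Differentiable Maps, Volume I*. Birkhäuser, 1985.

M. Biskup and L. Chayes. Rigorous analysis of discontinuous phase transitions via mean-field bounds. *Communications in Mathematical Physics*, 238:53–93, 2003.

M.Á. Carreira-Perpiñán and C.K.I. Williams. An isotropic Gaussian mixture can have more modes than components. Report EDI-INF-RR-0185, University of Edinburgh, 2003.

H. Edelsbrunner, B.T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete and Computational Geometry*, 49:797–822, 2013.

C. Külske and D. Meißner. Stable and metastable phases for the Curie-Weiss-Potts model in vector-valued fields via singularity theory. arXiv:2005.01405, 2020.

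T. Kwok and K.A. Smith. Optimization via intermittency with a self-organizing neural network. *Neural Computation*, 17:2454–2481, 2005.

H.D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.

R. Okahara and K. Kobayashi. Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369, 2026.

H. Ramsauer et al. Hopfield networks is all you need. arXiv:2008.02217, 2020.

V.M. Schimmenti and M. Ciarchi. A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757, 2026.

P. Tiňo. Equilibria of iterative softmax and critical temperatures for intermittent search in self-organizing neural networks. *Neural Computation*, 19(4):1056–1081, 2007.

P. Tiňo. Bifurcation structure of equilibria of adaptation dynamics in self-organizing neural networks. Manuscript, University of Birmingham, n.d.
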